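# Invertible Networks Can Be Hard to Invert: UEOPL-Completeness with Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of inverting a ReLU network that computes a bijection of $\mathbb R^d$. Existing hardness results for network inversion do not apply here, because every target has exactly one preimage. Existing efficient algorithms need additional structure, such as triangular or contractive layers.

We show that finding a preimage, or else two inputs with the same output, is complete for the class UEOPL (Unique End of Potential Line). Inversion under the promise of bijectivity is complete for the promise version of this class. The upper bound holds at every depth. The lower bound holds with two hidden layers, polynomially bounded integer weights and inverse-polynomial accuracy. With three hidden layers it holds for volume-preserving networks. This answers the call for natural UEOPL-complete problems beyond the one introduced with the class.

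Assuming indistinguishability obfuscation and one-way permutations, we obtain shallow normalizing flows whose density is computed in one forward pass but which cannot be sampled in polynomial time.

## 1 Introduction

Several families of models depend on running a neural network backwards. A normalizing flow evaluates densities with a bijection $F$ and draws samples with $F^{-1}$ [9, 20]. An equilibrium model defines its output as the solution of $x=f(x)+u$, and it is well-posed for all $u$ exactly when $\mathrm{id}-f$ is a bijection [1, 10]. In both cases one must solve

$$F(x)=y,\qquad F:\mathbb R^d\to\mathbb R^d\ \text{bijective}. \tag{1}$$

Coupling layers [9] and contractive residual layers [3] guarantee bijectivity and also supply an algorithm for (1). Invertibility can be certified for networks without such structure as well [8]. This raises a basic question: *can every invertible network be inverted efficiently?*

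For general ReLU networks, deciding whether a target has a preimage is NP-complete [18], and exponential lower bounds hold under fine-grained assumptions [16]. Deciding injectivity is coNP-complete [12], and deciding surjectivity is $\Pi_2^p$-complete [22]. None of these results addresses (1), where existence and uniqueness are given. The classical link is to the P-matrix linear complementarity problem (P-LCP), which is a special case of (1) with one hidden layer [7] and whose own complexity is open.

Fearnley, Gordon, Mehta and Savani [11] introduced the class UEOPL for search problems with unique solutions. It contains P-LCP, simple stochastic games and piecewise linear contraction. They proved completeness for a discrete problem designed for the purpose, One-Permutation Discrete Contraction (OPDC), and asked for further complete problems. Borzechowski et al. [6] record that OPDC is the only known natural one. Batziou et al. [2] recently used a reduction from UEOPL to obtain conditional hardness for Tarski fixed points. We show that problem (1) captures the class exactly.

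**Our Contributions:** For ReLU networks $\mathbb R^d\to\mathbb R^d$ of any depth, we show that finding a preimage or a collision lies in UEOPL. No nondegeneracy assumption is needed.

Our main result is a matching lower bound for networks with two hidden layers. It holds for networks that are bijections of the entire space, and it tolerates approximation. With one more hidden layer, the Jacobian determinant equals $1$ almost everywhere.

We deduce that, under cryptographic assumptions, neither direction of a normalizing flow makes the other tractable. A flow with easy density evaluation can be hard to sample, and a flow with easy sampling can have hard likelihoods. Likewise, a well-posed equilibrium model can have an intractable forward pass.

## 2 Setup

Write $\sigma(a)=\max\{a,0\}$. A ReLU network alternates affine maps with coordinatewise applications of $\sigma$, and begins and ends with an affine map. Each application of $\sigma$ is a *hidden layer*. Weights and biases are rational and given in binary. Skip connections cost no depth, since $a=\sigma(a)-\sigma(-a)$. Minima and maxima of vectors are coordinatewise, and a scalar in a vector expression stands for a constant vector.

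A network is *square* if its input and output dimensions agree. Its hidden layers may be wider. An injective square network is bijective: its image is open by invariance of domain, and closed because it is a finite union of polyhedra.

**Problem INVERT.** Given a square ReLU network $F$ and $y\in\mathbb Q^d$, find a rational $x$ with $F(x)=y$, or a *collision*, meaning rational $x\ne x'$ with $F(x)=F(x')$. In the promise version, $F$ is bijective.

**Problem UNIQUEEOPL** [11]. The input consists of circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^k-1\}$ with $P(0^n)=0^n\neq S(0^n)$ and $V(0^n)=0$. Find one of the following:

- **(U1)** $v$ with $P(S(v))\ne v$;
- **(UV1)** $v$ with $S(v)\ne v$, $P(S(v))=v$ and $V(S(v))\le V(v)$;
- **(UV2)** $v\ne0^n$ with $S(P(v))\ne v$;
- **(UV3)** $v\ne v'$, neither fixed by $S$, with $V(v)=V(v')$ or $V(v)<V(v')<V(S(v))$.

The last three types are *violations*. UEOPL consists of the search problems that reduce to UNIQUEEOPL in polynomial time. PromiseUEOPL is defined in the same way from instances without violations.

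Our lower bound passes through a variant of the Sink-of-Verifiable-Line problem [5]. From now on we also write bits as signs, with $+1$ for true.

**Definition (Verifiable Line).** A verifiable line consists of a horizon $T=2^k-1$, a string $v_0\in\{\pm1\}^n$, and circuits $\mathrm{Ver}$ and $\mathrm{Next}$. A string $v$ is *valid at time $t$* if $\mathrm{Ver}(t,v)$ accepts. We require that $v_0$ is valid at time $0$, and that $\mathrm{Next}(t,v)$ is valid at time $t+1$ whenever $v$ is valid at time $t<T$. An *end* is a string valid at time $T$. A *fork* is a time together with two distinct strings valid at that time.

**Lemma 1.** From a UNIQUEEOPL instance one can construct in polynomial time a verifiable line, each of whose ends and forks yields a solution of the instance. If the instance has no violation, the line has no fork.

## 3 Complexity of Exact Inversion

We state the results and explain the construction here. The construction is specified in Appendix A, and the proofs are in Appendix B.

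### 3.1 Inverting by Following a Line

**Theorem 1 (Upper Bound at Every Depth).** INVERT always has a solution of polynomial bit length, and it lies in UEOPL. Its promise version lies in PromiseUEOPL.

The proof follows the preimage of a segment ending at $y$, as in Katzenelson's method for piecewise linear equations [15]. Position along the segment serves as the potential. Two different points with the same potential form a collision, so the violations of UNIQUEEOPL correspond to failures of injectivity.

Since INVERT is total, it is not NP-hard unless NP $=$ coNP [19]. The following simple observation shows that this depends on the dimensions being equal. It is in the spirit of Ko's connection between one-to-one real functions and one-way functions [17].

**Proposition 1 (One Extra Output).** If injective ReLU networks $\mathbb R^d\to\mathbb R^{d+1}$ can be inverted on their range in polynomial time, then NP $=$ RP.

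### 3.2 Hardness with Two Hidden Layers

**Theorem 2 (UEOPL-Completeness).** INVERT is UEOPL-complete, and inverting a bijective ReLU network is PromiseUEOPL-complete. Both statements hold for networks with two hidden layers, polynomially bounded integer weights and biases, and target $y=0$. The promise statement also holds for networks with three hidden layers and Jacobian determinant $1$ almost everywhere.

The reduction must produce a map that is injective everywhere, although each evaluation can inspect only a few strings of an exponentially long line. As a warm-up, we describe it informally for a line without forks, where $v_t$ denotes the unique string valid at time $t$.

The input holds registers $r_1,\dots,r_k\in\mathbb R^n$ that act as a binary counter. Register $j$ is meant to hold $v_{t_j}$, where

$$t_j=2^{j-1}+\sum_{i>j}2^{i-1}\,\mathbb 1[\text{register }i\text{ holds its intended string}].$$

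Such checkpoints go back to reversible pebbling [4, 5], and the same recursive halving underlies the hardness of OPDC [11]. The new ingredient is the form of the output. Up to offsets and scaling, it is

$$y_j=r_j-\lambda_j(r_{>j},\,y_{<j})\;v_{t_j}. \tag{2}$$

The strength $\lambda_j$ depends on the higher *inputs* and the lower *outputs*. Thus (2) is a composition of additive coupling layers [9]. Given $y$, it determines $r_k,r_{k-1},\dots,r_1$ one block at a time, so it is injective however hard the strings $v_t$ are to compute.

We make $\lambda_j$ vanish unless $y_{<j}$ is small. When $y_{<j}$ is small, either $r_j$ already reveals $v_{t_j}$, or the lower registers are forced to hold checkpoints ending in $v_{t_j-1}$. In the second case, one call to $\mathrm{Next}$ gives $v_{t_j}$. So the composition is easy to evaluate, even though its individual coupling layers need not be. At $y=0$ all registers hold their intended strings, and $r_1$ reveals $v_T$.

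To reach constant depth, we give every gate of this computation its own input coordinate and output that gate's error. The map must then stay injective for *all* values of the errors. We achieve this by switching off the levels $k,k-1,\dots,1$, in that order, as the errors grow.

## 4 Complexity of Approximate Inversion

### 4.1 Hardness with an $\ell_\infty$ Error Bound

The lower bounds in Theorem 2 follow from a reduction that tolerates error.

**Theorem 3 (Robust Reduction).** Given a verifiable line of description size $N$ and an integer $\rho\ge1$, one can construct in polynomial time two square ReLU networks, one with two hidden layers and one with three. Their dimension $d$ does not depend on $\rho$. Their weights are integers bounded by $\mathrm{poly}(N)$, and their biases are integers bounded by $\rho\cdot\mathrm{poly}(N)$. Each network $F$ has the following properties.

1. Any collision of $F$ yields a fork in polynomial time.
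2. Any rational $x$ with $\|F(x)\|_\infty\le\rho$ yields an end or a fork in polynomial time.
3. If the line has no fork, $F$ is a bijection of $\mathbb R^d$. In that case the network with three hidden layers has Jacobian determinant $1$ almost everywhere.

Garg, Pandey and Srinivasan [13], improving on [5], constructed an efficiently samplable distribution of hard Sink-of-Verifiable-Line instances under the following assumption. These instances have exactly one valid string at each time, and every probabilistic polynomial-time algorithm finds the last string with only negligible probability.

**Assumption 1.** Indistinguishability obfuscation for circuits and one-way permutations exist.

**Corollary 1.** Under Assumption 1, there is an efficiently samplable distribution of bijective ReLU networks with two hidden layers and polynomially bounded integer parameters on which every probabilistic polynomial-time algorithm finds an $x$ with $\|F(x)\|_\infty\le1$ with only negligible probability.

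The map $f=\mathrm{id}-F$ also has two hidden layers, and $x=f(x)+u$ has exactly one solution for every $u$. Corollary 1 therefore applies to the forward pass of well-posed equilibrium models.

### 4.2 Consequences for Normalizing Flows

For a volume-preserving flow, the change-of-variables formula has no determinant term. Inversion is then the only possible source of difficulty.

**Corollary 2 (Sampling versus Likelihood).** Consider bijective ReLU networks $F$ with three hidden layers, polynomially bounded integer parameters and Jacobian determinant $1$ almost everywhere. A randomized polynomial-time algorithm for either task below would solve all of PromiseUEOPL in randomized polynomial time, and would contradict Assumption 1.

1. Sample within total variation distance $1/2$ from the density $p(x)=(2\pi)^{-d/2}\exp(-\|F(x)\|_2^2/2)$, reporting the sample to a requested inverse-polynomial precision.
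2. Estimate, within additive error $1$, the log-density at a given point of $F(\xi)$, where $\xi\sim\mathcal N(0,I_d)$.

In the first task one forward pass gives the density. In the second, one forward pass gives a sample.

## 5 Conclusion

Inverting a bijective ReLU network is complete for PromiseUEOPL, and two hidden layers are already as hard as any number. Neither bijectivity nor volume preservation provides an efficient inverse, unless that class is easy.

Our instances have growing dimension, and we claim no polynomial bound on the Lipschitz constants of their inverses. The case of one hidden layer remains open. It contains P-LCP, since $x\mapsto\sigma(x)-M\sigma(-x)$ is bijective exactly when $M$ is a P-matrix [7]. We do not resolve the conjecture of [11] that P-LCP itself is UEOPL-hard.

## Appendix A: Methodology Details

Fix a verifiable line with horizon $T=2^k-1$, where $k\ge1$. Set
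$$K=100(k+1),\qquad \eta=1/4 .$$

### A.1 Min–Max Circuits

Write Boolean circuits with binary AND and OR gates and with NOT gates. Constants are obtained from $b\vee\neg b$ for an input $b$. For such a circuit $C$, let $\widetilde C$ be the real circuit that uses $\min$, $\max$ and negation instead. Induction over the gates gives two facts.

- **(M1)** If all inputs have absolute value at least $\mu>0$, then so do all outputs of $\widetilde C$. Their signs are the outputs of $C$ on the signs of the inputs.
- **(M2)** In any circuit of minima, maxima and negations, adding errors at the gates changes each output by at most the sum of the absolute errors.

Since $\min(a,b)=-\max(-a,-b)$, we regard all gates as max gates.

### A.2 The Circuit

We use the following Boolean circuits.

- For $1\le j\le k$, the circuit $C_j(b_{j+1},\dots,b_k,v)$ tests whether $v$ is valid at time $2^{j-1}+\sum_{i>j:\,b_i=+1}2^{i-1}$.
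- The circuit $C_0(b_1,\dots,b_k,u_1,\dots,u_k)$ returns $\mathrm{Next}(t,u)$. Here $t=\sum_{i:\,b_i=+1}2^{i-1}$, and $u=u_i$ for the least $i$ with $b_i=+1$. If there is no such $i$, then $u=v_0$. The output at $t=T$ is irrelevant.

The real circuit has inputs $r_1,\dots,r_k\in\mathbb R^n$. Each assignment marked $\leftarrow$ is a *block* with its own gates. For $j=k,\dots,1$, it computes a scalar *score*

$$s_j\leftarrow\min\Big\{\widetilde C_j(Ks_{j+1},\dots,Ks_k,r_j),\ \min_l|(r_j)_l|\Big\}-10. \tag{3}$$

It then computes a successor $w\in\mathbb R^n$ and *hints* $h_1,\dots,h_k\in\mathbb R^n$:

$$w\leftarrow\widetilde C_0\big(s_1,\dots,s_k,\min(s_1,r_1),\dots,\min(s_k,r_k)\big), \tag{4}$$

$$h_j\leftarrow\max\big\{\min(s_j+6,r_j),\ \min(-s_j-6,w),\ \min(r_j,w)\big\}. \tag{5}$$

Formula (5) is Huffman's hazard-free multiplexer [14]. Finally, for $j=1,\dots,k$, it computes a scalar $A_j$ and vectors $m_j,q_j,\hat y_j\in\mathbb R^n$:

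$$A_j\leftarrow\min\{41,\ KB_j-50j\}, \tag{6}$$

$$m_j\leftarrow\min(A_j,Kh_j),\qquad q_j\leftarrow\max(1,m_j),\qquad \hat y_j=r_j+21-q_j. \tag{7}$$

Here $B_j$ is an abbreviation for the exact expression

$$B_j=\min\Big(\{1\}\cup\{|s_i|-1:i>j\}\cup\{1-\|\hat y_i\|_\infty:i<j\}\Big).$$

In (6), multiplication by $K$ and subtraction of $50j$ are distributed onto the inputs of the block. Every block is then a min–max circuit applied to affine functions of earlier quantities, followed in (3) by a constant shift. The inputs of block (6) depend only on $s_{>j}$ and $\hat y_{<j}$. Each coordinate of $m_j$ and of $q_j$ uses a single gate.

### A.3 The Network

Give each gate $g$ a free real variable $z_g$, which replaces the output of that gate wherever it is used. The network input is $x=(r,z)\in\mathbb R^d$. The two arguments $a_g,b_g$ of gate $g$ are now integer affine functions of $r$ and of the variables of earlier gates. The quantities $s_j,w,h_j,A_j,m_j,q_j,\hat y_j$ become affine functions of $x$, and from now on these symbols denote those functions.

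Fix $\kappa\in\{0,2\}$. For each gate define its *error* and its *residual*,

$$\nu_g=z_g-\max(a_g,b_g),\qquad e_g=\nu_g-\kappa\,\sigma\big(-\nu_g-|a_g-b_g|\big). \tag{8}$$

For $1\le j\le k$ define

$$\gamma_j=50(k+2-j)-2K\|e\|_1,\qquad D_j=\sigma(\gamma_j)-\sigma\big(\gamma_j-\sigma(q_j)\big),\qquad y_j=r_j+21-D_j. \tag{9}$$

Let $\Phi(x)=(y_1,\dots,y_k,e)\in\mathbb R^d$. The networks of Theorem 3 are

$$F(x)=\Lambda\,\Phi(x/\Lambda),\qquad \Lambda=2Kd\rho. \tag{10}$$

The choice $\kappa=2$ gives two hidden layers. The choice $\kappa=0$ gives three hidden layers and preserves volume.

## Appendix B: Theoretical Analysis

### B.1 Hardness

**From UNIQUEEOPL to Verifiable Lines.**

*Proof of Lemma 1.* Call $v$ *terminal* if it satisfies (U1) or (UV1). We first note:

$(*)$ If $v$ is not terminal and $v'=S(v)\ne v$, then $v'$ is terminal or $V(S(v'))>V(v')$.

Indeed, $P(v')=v$. If $v'$ is not terminal, then $P(S(v'))=v'$, which rules out $S(v')=v'$. Since (UV1) fails at $v'$, the potential increases.

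Declare $v$ valid at time $t$ if $V(v)\le t$ and, in addition, $v$ is terminal or $t<V(S(v))$. Let $\mathrm{Next}(t,v)=v$ if $v$ is valid at time $t+1$, and let it be $S(v)$ otherwise.

The string $0^n$ is valid at time $0$, because $S(0^n)\ne0^n$ forces it to be terminal or to have $V(S(0^n))>0$. If $v$ is valid at time $t$ but not at $t+1$, then $v$ is not terminal and $V(S(v))=t+1$. By $(*)$, $S(v)$ is valid at time $t+1$. So we have a verifiable line.

An end is terminal, since $V\le T$. A fork either contains a terminal string or, after ordering its strings by potential, satisfies (UV3).

Now suppose there is no violation. Then $S(P(u))=u$ for all $u\ne0^n$. The $2^n-1$ strings $P(u)$ with $u\neq 0^n$ are therefore distinct, and none satisfies (U1). Hence there is at most one terminal string. A fork at time $t$ would consist of this string, with potential at most $t$, and a nonterminal $v$ with $V(S(v))>t$. By $(*)$, iterating $S$ from $S(v)$ reaches a terminal string of potential greater than $t$. This is a contradiction. ∎

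**Correctness of the Hints.** Call $x$ *accurate* if $\sum_g|\nu_g|\le\eta$. By (M2), at an accurate point each left side of an assignment in (3)–(7) is within $\eta$ of its right side, coordinatewise. The right side is evaluated at the actual values of the earlier quantities. This is a bound for each block separately, so errors need not be propagated between blocks.

For any $x$, set
$$t_j=2^{j-1}+\sum_{i>j:\ s_i>0}2^{i-1}.$$
A vector $u\in\mathbb R^n$ is *$(t,\mu)$-good* if all its coordinates have absolute value at least $\mu$ and $\operatorname{sign}(u)$ is valid at time $t$.

Let $\mathcal L(x)$ be the list of the $3k$ pairs $(t_j,\operatorname{sign}(u))$ with $1\le j\le k$ and $u\in\{r_j,w,h_j\}$, where $\operatorname{sign}(0)=+1$. A list *contains a fork* if two of its pairs have the same time and distinct strings that are both valid at that time. This can be checked in polynomial time.

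**Lemma 2 (Scores).** Let $x$ be accurate.

(a) If $|s_i|\ge1$ for all $i>j$ and $s_j\ge-8$, then $r_j$ is $(t_j,1)$-good.

(b) If $|s_i|\ge1$ for all $i>j$ and $r_j$ is $(t_j,15)$-good, then $s_j\ge4$.

(c) If $|s_i|\ge1$ for all $i$, and $t=\sum_{i:\,s_i>0}2^{i-1}$ is less than $T$, then $w$ is $(t+1,3/4)$-good.

*Proof.* In (a), the minimum in (3) is at least $2-\eta>1$. So all coordinates of $r_j$ exceed $1$ in absolute value, and $\widetilde C_j$ is positive. Validity follows from (M1).

In (b), all inputs of $\widetilde C_j$ have absolute value at least $15$. By (M1), $s_j\ge15-10-\eta\ge4$.

For (c), if $s_i\le-1$ then every coordinate of $\min(s_i,r_i)$ is at most $-1$. If $s_i\ge1$, then $r_i$ is $(t_i,1)$-good by (a), and so is $\min(s_i,r_i)$. The least $i$ with $s_i\ge1$ has $t_i=t$, and if there is no such $i$ then $t=0$. Thus $C_0$ applies $\mathrm{Next}$ to a string valid at time $t$. Now apply (M1) and (M2). ∎

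Call level $j$ *active* if $A_j>-1$, and *saturated* if $KB_j-50j\ge41$. At an accurate point, a saturated level has $|A_j-41|\le\eta$ and is active. An active level satisfies

$$KB_j-50j>-2,\quad\text{and hence}\quad |s_i|>1\ \ (i>j),\qquad \|\hat y_i\|_\infty<1\ \ (i<j). \tag{11}$$

**Lemma 3 (Hints Are Correct When Needed).** Let $x$ be accurate, and suppose $\mathcal L(x)$ contains no fork. For every $j$:

(a) If level $j$ is active, then $h_j$ is $(t_j,1/2)$-good.

(b) If level $j$ is saturated and $\|\hat y_j\|_\infty\le1$, then $s_j\ge4$.

*Proof.* We use induction on $j$, starting from $j=1$, and prove (a) before (b).

(a) By (11), Lemma 2(a) applies whenever $s_j\ge-8$. Suppose first that $s_j\ge-5$, so that $r_j$ is $(t_j,1)$-good. In a coordinate where $r_j$ is positive, the first term of (5) is at least $1$. In a coordinate where it is negative, all three terms are at most $-1$. So $h_j$ is $(t_j,3/4)$-good.

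Now suppose $s_j<-5$. We claim that $s_i\ge4$ for every $i<j$, and prove this for $i=j-1,\dots,1$ in turn. Suppose the claim holds for the indices strictly between $i$ and $j$. Each term in the definition of $B_i$ then either occurs in $B_j$ or is at least $3$. Since $B_j\le1$, we get $B_i\ge B_j$. By (11),
$$KB_i-50i\ \ge\ KB_j-50j+50\ >\ 48 .$$
So level $i$ is saturated. Also $\|\hat y_i\|_\infty<1$ by (11). The induction hypothesis (b) gives $s_i\ge4$, proving the claim.

All scores now have absolute value at least $1$, and
$$\sum_{i:\,s_i>0}2^{i-1}=\sum_{i>j:\,s_i>0}2^{i-1}+(2^{j-1}-1)=t_j-1 .$$
By Lemma 2(c), $w$ is $(t_j,3/4)$-good. There are two cases.

- If $s_j\le-7$, the second term of (5) is at least $3/4$ where $w$ is positive. All three terms are at most $-3/4$ where $w$ is negative.
- If $-7<s_j<-5$, then $r_j$ is $(t_j,1)$-good. Since there is no fork, $r_j$ and $w$ have the same signs. The third term is at least $3/4$ where they are positive, and all three terms are at most $-3/4$ where they are negative.

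In both cases $h_j$ is $(t_j,3/4-\eta)$-good, as required.

(b) The level is active, so by (a) the string $v=\operatorname{sign}(h_j)$ is valid at time $t_j$. Every coordinate of $Kh_j$ has absolute value at least $100$. By (7), $(q_j)_l$ is within $3\eta$ of $41$ when $v_l=+1$, and within $\eta$ of $1$ when $v_l=-1$. Therefore $r_j=\hat y_j-21+q_j$ satisfies $\|r_j-20v\|_\infty<2$. Lemma 2(b) gives $s_j\ge4$. ∎

**Injectivity for All Errors.** The residual in (8) has three properties, for both values of $\kappa$.

- **(R1)** For fixed $a_g,b_g$, the residual $e_g$ is strictly increasing in $z_g$. Hence $z_g$ is determined by $(a_g,b_g,e_g)$.
- **(R2)** $|e_g|=|\nu_g|+\kappa\,\sigma(-\nu_g-|a_g-b_g|)\ge|\nu_g|$. This holds because the second term is nonzero only if $\nu_g<0$.
- **(R3)** If $|a_g-b_g|\ge|e_g|$, then $\nu_g=e_g$. This follows from (R2) and (8).

The switches in (9) satisfy the following.

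- **(S1)** If $\gamma_j\le0$, then $D_j=0$.
- **(S2)** If $\gamma_j>0$, then $\|e\|_1<50(k+1)/(2K)=\eta$. So $x$ is accurate by (R2). Moreover $\gamma_i>50$ for all $i<j$.
- **(S3)** If $\gamma_j\ge50$, then $y_j=\hat y_j$. Indeed, $x$ is accurate, so (6) and (7) place every coordinate of $q_j$ in $[1-\eta,\,41+3\eta]\subset[0,50]$. Thus $D_j=q_j$.

The next lemma is the rigorous form of (2). It holds at all points, accurate or not. Primes denote values at $x'$.

**Lemma 4 (Coupling Structure).** Suppose $\mathcal L(x)\cup\mathcal L(x')$ contains no fork. If $e=e'$, $r_{>j}=r'_{>j}$ and $y_{<j}=y'_{<j}$, then $D_j=D'_j$.

*Proof.* We have $\gamma_j=\gamma_j'$. If this value is nonpositive, use (S1). Otherwise (S2) and (S3) show that both points are accurate, that $\|e\|_1<\eta$, and that
$$\hat y_{<j}=y_{<j}=y'_{<j}=\hat y'_{<j}.$$

Apply (R1) gate by gate to the blocks (3) with indices $k,\dots,j+1$. This gives $s_{>j}=s'_{>j}$, and hence $t_j=t'_j$. The inputs of block (6) now agree, so (R1) also gives $A_j=A'_j$. It suffices to prove $(q_j)_l=(q'_j)_l$ for each coordinate $l$.

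Suppose level $j$ is inactive. Then $(m_j)_l\le-1+\eta$ at both points, so the arguments of the gate $g$ defining $(q_j)_l$ differ by more than $1$. By (R3), $(q_j)_l=1+e_g=(q'_j)_l$.

Suppose level $j$ is active. By Lemma 3(a), both $h_j$ and $h'_j$ are $(t_j,1/2)$-good. There is no fork, so they have a common sign vector $v$.

If $v_l=-1$, then $(m_j)_l\le-99$ at both points, and the preceding argument applies. If $v_l=+1$, then $K(h_j)_l\ge100>A_j+1$ at both points. Let $g$ be the gate with arguments $-A_j$ and $-K(h_j)_l$, so that $(m_j)_l=-z_g$. By (R3),
$$(m_j)_l=A_j-e_g=(m'_j)_l .$$
Finally, (R1) gives $(q_j)_l=(q'_j)_l$. ∎

*Proof of Theorem 3.*

**Depth and weights.** The circuit has polynomially many gates. The first hidden layer of $\Phi$ contains $\sigma(\pm x)$, the vectors $\sigma(q_j)$, and, for every gate,
$$\sigma(\pm(a_g-b_g)),\qquad \sigma(a_g-z_g),\qquad \sigma(b_g-z_g).$$
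Both $\nu_g=z_g-a_g-\sigma(b_g-a_g)$ and $|a_g-b_g|$ are affine in this layer.

Let $\kappa=2$. The numbers $a_g-z_g$ and $b_g-z_g$ equal $-\nu_g$ and $-\nu_g-|a_g-b_g|$ in some order. Together with (R2) and $|\nu_g|=\nu_g+2\sigma(-\nu_g)$, this gives
$$|e_g|=\nu_g+2\sigma(a_g-z_g)+2\sigma(b_g-z_g).$$
So each $\gamma_j$ is affine in the first hidden layer, and a second hidden layer computes all of (8) and (9).

Let $\kappa=0$. Then $e_g=\nu_g$. The second hidden layer gives $|e_g|$, and the third gives $D_j$.

In both cases all parameters are polynomially bounded integers. The rescaling (10) keeps the weights and multiplies the biases by $\Lambda$. It also preserves bijectivity and Jacobian determinants, so we argue with $\Phi$.

**Collisions.** Suppose $\Phi(x)=\Phi(x')$ and $\mathcal L(x)\cup\mathcal L(x')$ contains no fork. Applying Lemma 4 for $j=k,\dots,1$ gives in turn
$$r_j=y_j-21+D_j=r'_j .$$
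Then (R1) gives $z=z'$, so $x=x'$. Every collision therefore exhibits a fork in these lists. This proves property 1. The argument applies to arbitrary real points, so if the line has no fork then $\Phi$ is injective, and hence bijective.

**Approximate preimages.** If $\|F(\Lambda x)\|_\infty\le\rho$, then $\|\Phi(x)\|_\infty\le1/(2Kd)$. In particular $2K\|e\|_1\le1$, so every $\gamma_j\ge50$. Thus $x$ is accurate and $\|\hat y_j\|_\infty=\|y_j\|_\infty\le1/2$ for all $j$.

If $\mathcal L(x)$ contains a fork, output it. Otherwise we show that $s_j\ge4$ for $j=k,\dots,1$. If $s_i\ge4$ for all $i>j$, then $B_j\ge1/2$ and
$$KB_j-50j\ge50(k+1)-50k=50 .$$
So level $j$ is saturated, and Lemma 3(b) gives $s_j\ge4$. It follows that $t_1=T$. By Lemma 2(a), $\operatorname{sign}(r_1)$ is an end. This proves property 2.

**Volume preservation.** Let $\kappa=0$ and suppose the line has no fork. For $0\le j\le k$ put
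$$\Psi_j(x)=(y_1,\dots,y_j,r_{j+1},\dots,r_k,e).$$
The map $\Psi_0$ is triangular with unit diagonal. It is therefore a piecewise affine homeomorphism with Jacobian determinant $1$ almost everywhere.

Suppose $\Psi_{j-1}$ is such a map. Then $D_j\circ\Psi_{j-1}^{-1}$ is continuous and piecewise affine. By Lemma 4, it does not depend on the $j$th block of its argument. So $\Psi_j\circ\Psi_{j-1}^{-1}$ adds to block $j$ a function of the other blocks, and fixes those blocks. This is again a piecewise affine homeomorphism with determinant $1$ almost everywhere. By induction, so is $\Psi_k=\Phi$. This completes property 3. ∎

### B.2 Proof of the Upper Bound

*Proof of Theorem 1.* Let $N$ be the size of the instance $(F,y)$.

**Affine pieces.** Fixing the activation pattern makes inversion a linear problem, as in the proof of NP membership in [18]. A pattern $\pi$ marks each hidden neuron on or off. Replacing its activation by the identity or by zero, respectively, gives an affine map $F_\pi(x)=J_\pi x+c_\pi$ and affine preactivations $\ell_{\pi,i}$. Their coefficients have bit length $\mathrm{poly}(N)$, uniformly in $\pi$.

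Let $R_\pi$ be the polyhedron where $\ell_{\pi,i}\ge0$ for the neurons that are on and $\ell_{\pi,i}\le0$ for the others. Induction over the layers shows that $F=F_\pi$ on $R_\pi$.

Let $\mathcal H$ be the finite set of hyperplanes defined by all nonconstant $\ell_{\pi,i}$. We never enumerate it. Call a connected component of the complement of its union a *cell*. Every $\ell_{\pi,i}$ has constant sign on a cell. So evaluating the network at any point of a cell gives a pattern $\pi$ such that $R_\pi$ contains the closure of that cell.

We use two elementary bounds.

- **(P1)** If a rational point and a rational hyperplane have bit length at most $b$, their distance is $0$ or at least $2^{-\mathrm{poly}(b)}$.
- **(P2)** For such a point $p$, the point $p+(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$ lies on no such hyperplane, provided $0<\varepsilon\le2^{-\mathrm{poly}(b)}$.

For (P2), substitution gives a nonzero polynomial in $\varepsilon$. After clearing denominators, its integer coefficients are bounded by some $Q\le2^{\mathrm{poly}(b)}$, so its nonzero roots have modulus at least $1/(1+Q)$. By these bounds, each sufficiently small number below can be computed with polynomially many bits. Using (P2), fix a point $p$ in a cell and a vector $u$ parallel to no member of $\mathcal H$.

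**A generic segment.** Let $\pi_0$ be the pattern at $p$. If $J_{\pi_0}$ is singular, a small step along its kernel gives a collision, and we are done.

Otherwise, consider any pattern $\pi$ and any distinct intersecting $H,H'\in\mathcal H$. The set $F_\pi(H\cap H')$ has dimension at most $d-2$. Together with $y$, it lies in a hyperplane $G_{\pi,H,H'}$ of bit length $\mathrm{poly}(N)$. By (P1) and (P2), we can compute a point $y^0$ outside all these hyperplanes and so close to $F(p)$ that $x^0=F_{\pi_0}^{-1}(y^0)$ lies in the cell of $p$. Thus $F(x^0)=y^0$. Put
$$y(\tau)=(1-\tau)y^0+\tau y .$$

If $0\le\tau<1$ and $F(x)=y(\tau)$, then $x$ lies on at most one member of $\mathcal H$. Otherwise some $G_{\pi,H,H'}$ would contain both $y(\tau)$ and $y$, and therefore $y^0$.

Call $\tau$ *critical* if, for some invertible $F_\pi$ and some $H\in\mathcal H$, it is the unique parameter with $F_\pi^{-1}(y(\tau))\in H$. Critical parameters are rationals with denominators at most $2^{\mathrm{poly}(N)}$. We can therefore compute an integer $L\ge2$ of polynomial bit length such that every closed interval of length $1/L$ contains at most one of them.

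**One step.** Suppose we are given a rational $x$ with $F(x)=y(\tau)$, where $0\le\tau<1$, and a goal $\tau'\in[0,1]$ with $0<|\tau'-\tau|\le1/L$. We show how to find a preimage of $y(\tau')$ or a collision in polynomial time.

By (P1), a small ball around $x$ meets no member of $\mathcal H$, except possibly one hyperplane through $x$. Let $a$ be its normal, oriented so that $a^\top u>0$. If there is no such hyperplane, let $a=u$. The vector $a$ is used only in the analysis.

Compute the patterns $\pi_\pm$ at $x\pm\delta u$ for a small $\delta>0$, and let $J_\pm$ be their matrices. On the two closed half-balls $\pm a^\top(x'-x)\ge0$, the network equals $F_{\pi_\pm}$. If either matrix is singular, a small step from $x\pm\delta u$ along its kernel gives a collision.

Otherwise, the matrices agree on $a^\perp$ by continuity, so $J_+=J_-+ca^\top$ for some vector $c$. The Sherman–Morrison formula and the matrix determinant lemma give

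$$(\det J_+)\,a^\top J_+^{-1}=(\det J_-)\,a^\top J_-^{-1}. \tag{12}$$

If the determinants have opposite signs, (12) shows that $u'=J_-^{-1}J_+u$ satisfies $a^\top u'<0$. Then $x+\delta'u$ and $x+\delta'u'$ form a collision for small $\delta'>0$.

If the determinants have the same sign, let $\omega=(\tau'-\tau)(y-y^0)$. By (12), the numbers $a^\top J_+^{-1}\omega$ and $a^\top J_-^{-1}\omega$ have the same sign or both vanish. So at least one of the directions $J_\pm^{-1}\omega$ points into its own closed half-ball. For $\pi\in\{\pi_+,\pi_-\}$, compute the closed interval
$$I_\pi=\{\theta: F_\pi^{-1}(y(\theta))\in R_\pi\}.$$
Both intervals contain $\tau$, and at least one extends from $\tau$ toward $\tau'$. Follow that piece until reaching $\tau'$ or an endpoint of $I_\pi$.

Finite endpoints of $I_\pi$ are critical. If we stop before $\tau'$, the current parameter lies in $(0,1)$, and we repeat the procedure. There is no second critical parameter on the way, so we then reach $\tau'$ or find a collision.

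**The UNIQUEEOPL instance.** When the goal is $i/L$, a successful step returns a point of the form $F_\pi^{-1}(y(i/L))$. All such points, including $x^0$, have bit length at most a fixed polynomial $b(N)$.

A *node* is the canonical fixed-length encoding of a pair $(i,x)$ such that $0\le i<L$, $x$ has bit length at most $b(N)$, and $F(x)=y(i/L)$. Relabel strings by an XOR so that $(0,x^0)$ is the zero string. On strings that are not nodes, let $S$ and $P$ be the identity and let $V=0$. On nodes:

- $V(i,x)=i$.
- $S$ takes a step to parameter $(i+1)/L$. It fixes the node instead if $i=L-1$ or the step finds a collision.
- $P$ takes a step to parameter $(i-1)/L$. It fixes the node instead if $i=0$ or the step finds a collision.

If the first forward step finds a collision, we are done. Otherwise this is a legal instance, and all of its solutions involve only nodes. We treat each type.

- **(U1) at $(i,x)$.** Take a forward step. It may find a collision, and otherwise for $i=L-1$ it finds a preimage of $y$. In the remaining case, take a backward step from $S(i,x)$. This finds a collision or a preimage of $y(i/L)$ different from $x$, which is also a collision.
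- **(UV1).** This cannot occur, since $S$ increases $V$ by exactly one whenever it moves a string.
- **(UV2) at $(i,x)$.** If $i=0$, then $x$ collides with $x^0$. Otherwise a backward step followed by a forward step finds a collision or a second preimage of $y(i/L)$.
- **(UV3).** Since potentials increase by exactly one, the two nodes have the same index. Their points form a collision.

Every solution yields a preimage or a collision of polynomial bit length. Every violation yields a collision, so an injective $F$ gives an instance without violations. ∎

### B.3 Proofs of the Remaining Statements

*Proof of Theorem 2.* Membership is Theorem 1. For hardness, combine Lemma 1 with Theorem 3 for $\rho=1$. A preimage of $0$ or a collision gives an end or a fork, and hence a solution of the UNIQUEEOPL instance. An instance without violations gives a line without forks, and hence a bijective network. ∎

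*Proof of Corollary 1.* A Sink-of-Verifiable-Line instance with horizon $T_0$ becomes a line without forks, with horizon $2^k-1\ge T_0$, if we keep its last string fixed after time $T_0$. Apply Theorem 3 with $\rho=1$ to the hard distribution of [13]. ∎

*Proof of Corollary 2.* By Lemma 1 and the preceding proof, it suffices to find the end of a line without forks. Let $F$ be the network with three hidden layers from Theorem 3, with $\rho=2d+1$.

For task 1, $F$ pushes $p$ forward to $\mathcal N(0,I_d)$. By Markov's inequality, the set $\{x:\|F(x)\|_2^2\le4d\}$ has $p$-measure at least $3/4$. The sampler therefore hits it with probability at least $1/4$. Since $F$ has a polynomial Lipschitz constant, rounding such a sample to inverse-polynomial precision leaves $\|F(x)\|_\infty\le2\sqrt d+1\le\rho$. Theorem 3 then gives the end. Ends can be verified, so repetition amplifies the success probability.

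For task 2, let $x^*=F^{-1}(0)$. For a standard basis vector $u$, the networks $\xi\mapsto F(\xi\pm u)$ belong to the same class. Their outputs have continuous densities, whose logarithms at $0$ are
$$-\tfrac d2\log(2\pi)-\tfrac12\|x^*\mp u\|_2^2 .$$
The difference of these two values is $2u^\top x^*$. Two estimates therefore give any coordinate of $x^*$ within $1$. By the proof of Theorem 3, the coordinates of $x^*$ in the first register have absolute value at least $\Lambda>1$, and their signs form the end. ∎

*Proof of Proposition 1.* Let $C$ be a Boolean circuit with exactly one satisfying assignment $v\in\{\pm1\}^d$. Define
$$\mu(x)=\sigma\Big(\min\big\{1,\ \widetilde C(x),\ \min_l|x_l|\big\}\Big),\qquad G(x)=\Big(x-\max\big(-\mu(x),\min(x,\mu(x))\big),\ \mu(x)\Big).$$
This is a ReLU network of polynomial size. If $\mu(x)>0$, then $\operatorname{sign}(x)=v$ by (M1), and every $|x_l|\ge\mu(x)$. Hence
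$$G(x)=(x-\mu(x)v,\ \mu(x))\qquad\text{for all }x.$$
So $G$ is injective, and $G(v)=(0,1)$. Inverting $G$ at $(0,1)$ finds $v$. By the Valiant–Vazirani theorem [21], a polynomial-time algorithm that finds unique satisfying assignments implies NP $=$ RP. ∎
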